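% Claude. Autonomous unpublished manuscript
\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cc}[1]{\mathcal{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Tr}{\mathbf{Tr}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\FEAS}{\mathsf{FEAS}}
\newcommand{\lo}{\mathit{lo}}
\newcomm%
\end{document}
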